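# Hashing graph kernels with random walks

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph random features (GRFs) estimate a kernel on the nodes of a graph by counting meetings of random walks, each weighted by an importance *load*. We ask whether the loads can be removed, so that the kernel is simply a probability of meeting. For the regularized Laplacian kernel they can. Every weighted graph has a random labelling under which two nodes share a label with probability **exactly** their normalized kernel value. For each fixed value of the regularizer, it can be sampled exactly in expected linear time.

Such labellings exist for the $d$-regularized kernels on all graphs if and only if $d\le1$, and we determine the price of going further. On the worst $N$-node graph, the least squared total load of nonnegative unbiased features is $\Theta(\log^{d-1}N)$ for $d>1$. It is $2^{(1+o(1))\log N/\log\log N}$ for the diffusion kernel and $\Theta(\sqrt N)$ for the $p$-step random walk kernel.

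## 1 Introduction

Let $\mathbf K$ be a positive definite kernel matrix, with normalization
$$\rho(i,j)=\frac{\mathbf K(i,j)}{\sqrt{\mathbf K(i,i)\mathbf K(j,j)}}.$$
Random features are random vectors with $\mathbb E[\phi(i)^\top\phi(j)]=\mathbf K(i,j)$. Rahimi and Recht (2007) gave two constructions in Euclidean space: Fourier features and *random binning*. The second draws a random labelling $h$ such that
$$\mathbb P[h(i)=h(j)]=\rho(i,j)\qquad\text{for all }i,j.\tag{1}$$
Call $\mathbf K$ *hashable* if such an $h$ exists. Given $m$ independent copies, set
$$\phi(i)=\sqrt{\mathbf K(i,i)/m}\,\big(\mathbf e_{h_1(i)},\dots,\mathbf e_{h_m(i)}\big).\tag{2}$$
The resulting kernel estimate is unbiased, positive semidefinite and exact on the diagonal. Each entry is a rescaled binomial variable.

Choromanski (2023) introduced GRFs for the $d$-regularized Laplacian kernels $(\mathbf I+\sigma^2\tilde{\mathbf L})^{-d}$. Each node sends out walks that deposit loads on the nodes they visit. For $d=2$ this gives nonnegative features, and the case $d=1$ is derived from it by a signed, asymmetric correction. On irregular graphs the loads are unbounded, and a single entry may need $\Omega(\sqrt N)$ walks to have bounded variance (Sec. 5).

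We therefore ask: **are the loads necessary, and if so, how large must they be?**

The answer reverses the roles of $d=1$ and $d=2$. We measure loads by the *load factor*, the best achievable bound on $\|\phi(i)\|_1^2/\mathbf K(i,i)$ over all nonnegative unbiased features, whether or not they come from walks. It equals $1$ exactly when $\mathbf K$ is hashable (Sec. 3.2.4).

| Kernel (parameters fixed) | Worst load factor on $N$ nodes |
|---|---|
| $(\mathbf I+\sigma^2\tilde{\mathbf L})^{-d}$, $0<d\le1$ | $1$ |
| $(\mathbf I+\sigma^2\tilde{\mathbf L})^{-d}$, $d>1$ | $\Theta(\log^{d-1}N)$ |
| diffusion, $\exp(-t\tilde{\mathbf L})$, $t>0$ | $2^{(1+o(1))\log N/\log\log N}$ |
| $p$-step, $(\alpha\mathbf I-\tilde{\mathbf L})^p$, $\alpha\ge2$, integer $p\ge1$ | $\Theta(\sqrt N)$ |

Logarithms are natural. All upper bounds are attained by features with one nonzero entry. All lower bounds hold on unweighted trees. For $d=1$ we also give an exact sampler that never computes the normalizing diagonal.

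## 2 Related work

Reid et al. (2024) extended GRFs to power series in the adjacency matrix. Reid et al. (2025) proved exponential concentration under a bound on the $\ell_1$ norm of the features, which in their construction depends on the degrees and weights. The load factor asks how small this norm can be under any nonnegative construction. Zhang et al. (2025) note that GRFs give up either positive semidefiniteness or an unbiased diagonal.

Two earlier random partitions come closest to (1). Pilavcı et al. (2021) write the regularized Laplacian kernel as the expected averaging operator of a random spanning forest. This gives unbiased one-hot features, but their magnitudes are random, since they depend on the volume of a node's tree. Lupu (2016) studies the sign clusters of the Gaussian free field on a metric graph. These join two nodes with probability $\frac2\pi\arcsin\rho(i,j)$, which is within a factor $\pi/2$ of (1). Coalescing walks hash SimRank (Fogaras and Rácz, 2005) and, by translation invariance, Green's functions of lattices (cf. Liggett, 1985). We know of no earlier exact hash for the regularized Laplacian kernel on general graphs.

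Condition (1) is Charikar's (2002) definition of locality-sensitive hashing. Few kernels are known to satisfy it (see Gorodissky and Wagner, 2026). Chierichetti et al. (2019) introduced a related measure of distortion, and Kapralov et al. (2020) use weights to bin smooth Euclidean kernels.

Our labelling has a relative in the sequential generation of correlated bits by Qaqish (2003). Its ordering rule resembles pivoting for M-matrices (Ahac and Olesky, 1986). The exact sampler borrows local push (Andersen et al., 2006), its combination with walks (Lofgren et al., 2015), and a square-root Bernoulli factory (Wästlund, 1999; Mendo, 2019).

## 3 Graph binning features

### 3.1 Hidden partition structure of inverse Stieltjes matrices

#### 3.1.1 Preliminaries

A *Stieltjes matrix* is a symmetric positive definite matrix with nonpositive off-diagonal entries. Its inverse is entrywise nonnegative (Berman and Plemmons, 1994, Ch. 6).

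Suppose $\mathbf K^{-1}$ is Stieltjes. Then $\mathbf u=\mathbf K\mathbf 1$ is positive, and $\mathbf J=\mathrm{diag}(\mathbf u)\mathbf K^{-1}\mathrm{diag}(\mathbf u)$ is Stieltjes with positive row sums $u_i$. The matrices $\mathbf K$ and $\mathbf J^{-1}$ have the same normalization. It therefore suffices to treat $\mathbf G=\mathbf J^{-1}$, where $\mathbf J$ is any Stieltjes matrix with positive row sums.

Consider the *killed walk* that moves from $x$ to $y\ne x$ with probability $\mathbf Q(x,y)=-\mathbf J(x,y)/\mathbf J(x,x)$, and otherwise terminates. We have $\mathbf G(i,j)=(\mathbf I-\mathbf Q)^{-1}(i,j)/\mathbf J(j,j)$. Thus $\mathbf G(i,j)\mathbf J(j,j)$ is the expected number of visits to $j$ by the walk from $i$.

Given a numbering of the nodes and $k<i$, let $f_{ik}$ be the probability that the walk from $i$ enters $\{1,\dots,i-1\}$ and first does so at $k$.

**Lemma 3.1.** *For $j<i$, $\ \mathbf G(i,j)=\sum_{k<i}f_{ik}\,\mathbf G(k,j)$.*

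*Proof.* The walk cannot visit $j$ before it enters $\{1,\dots,i-1\}$. Apply the strong Markov property at that time. ∎

#### 3.1.2 Computing labels

Each node runs one walk and may adopt the label of the first lower node that it finds.

> **Algorithm 1: Computing a labelling.**
> **Input:** heights $t_i>0$. Number the nodes so that $t_1\le\dots\le t_N$.
> 1. For each $i$ independently, run the killed walk from $i$ until it terminates or reaches a node $k<i$.
> 2. If it reaches $k$, make $k$ the parent of $i$ with probability $\sqrt{t_k/t_i}$. In all other cases, $i$ is a root.
> 3. Return $h(i)=$ the root of the tree containing $i$.

The right heights are the diagonal entries of $\mathbf G$ (proof in Sec. 4.1).

**Theorem 3.2.** *With $t_i=\mathbf G(i,i)$, Algorithm 1 satisfies (1). Hence the inverse of every Stieltjes matrix is hashable. If only $|\log(t_i/\mathbf G(i,i))|\le\epsilon$ for all $i$, then for all $i,j$,*
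$$e^{-2\epsilon}\rho(i,j)\le\mathbb P[h(i)=h(j)]\le e^{2\epsilon}\rho(i,j).$$

### 3.2 From inverse Stieltjes matrices to graph kernels

#### 3.2.1 Preliminaries

Take an undirected loopless graph with $N$ nodes, edge set $E$, nonnegative weight matrix $\mathbf W$ and weighted degrees $D_i>0$. Write
$$\mathbf D=\mathrm{diag}(D_i),\quad \mathbf P=\mathbf D^{-1}\mathbf W,\quad \mathbf U=\mathbf D^{-1/2}\mathbf W\mathbf D^{-1/2},\quad\tilde{\mathbf L}=\mathbf I-\mathbf U .$$
Up to positive scalars, the kernels in the table (see Smola and Kondor, 2003) have the form
$$\mathbf K=\sum_{k\ge0}a_k\mathbf U^k,\qquad a_0=1,\quad a_k\ge0,\quad A:=\sum_ka_k<\infty.\tag{3}$$
Since $\|\mathbf U\|\le1$, we have $1\le\mathbf K(i,i)\le A$.

For $\sigma>0$ put $\lambda=1+\sigma^2$ and $c=\sigma^2/\lambda$. The $d$-regularized Laplacian kernel equals $\lambda^{-d}(\mathbf I-c\mathbf U)^{-d}$, so its coefficients satisfy
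$$a_{k+1}/a_k=c\,(k+d)/(k+1).\tag{4}$$

#### 3.2.2 Kernels that need no loads

**Corollary 3.3.** *If $(a_k)$ is positive and log-convex, then (3) is hashable on every graph. This includes the $d$-regularized Laplacian kernels for all $\sigma$ and $0<d\le1$.*

*Proof.* Kaluza's theorem (1928) states that for such a sequence, $1/\sum_ka_kx^k=1-\sum_{k\ge1}\beta_kx^k$ with all $\beta_k\ge0$. Comparing coefficients gives $\beta_k\le a_k$, and then $\sum\beta_k=1-1/A<1$. So $\mathbf K^{-1}=\mathbf I-\sum\beta_k\mathbf U^k$ is Stieltjes. Finally, the ratios (4) are nondecreasing when $d\le1$. ∎

#### 3.2.3 Exact labels without knowing the diagonal

For $d=1$ we may take $\mathbf J=\mathbf D-c\mathbf W$, because the kernel equals $\lambda^{-1}\mathbf D^{1/2}\mathbf J^{-1}\mathbf D^{1/2}$. The killed walk then follows $\mathbf P$ and terminates before each step with probability $1/\lambda$.

Algorithm 1 needs the diagonal of a matrix inverse, and substituting estimates introduces bias. Both problems can be avoided (proof in Sec. 4.2). We charge constant expected time for arithmetic, square roots, dictionary operations and draws of standard random variables.

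**Theorem 3.4.** *For the regularized Laplacian kernel on any weighted graph, after $O(|E|\lambda^3)$ preprocessing, independent labellings satisfying (1) exactly can be drawn in expected time $O(N\lambda)$ each. A single label $h(i)$ costs expected time $O(\lambda^2)$. For $\sigma\le1$, the sampler needs only the degrees and the ability to take walk steps.*

The labels alone give features for $\rho$. For $\mathbf K$, the factors $\sqrt{\mathbf K(i,i)}$ in (2) may be replaced by the independent bounded estimates of Sec. 4.2. All off-diagonal entries then remain unbiased.

#### 3.2.4 Going beyond $d=1$

The *load factor* $\Lambda(\mathbf K)$ is the least $\Lambda\ge1$ for which there are nonnegative random vectors $\phi(1),\dots,\phi(N)$ with
$$\mathbb E[\phi(i)^\top\phi(j)]=\mathbf K(i,j)\quad(i\ne j),\qquad\|\phi(i)\|_1^2\le\Lambda\,\mathbf K(i,i)\quad\text{almost surely}.$$
The vectors may have any dimension and any joint law. Such features exist if and only if some labelling has
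$$\mathbb P[h(i)=h(j)]=\rho(i,j)/\Lambda\qquad(i\ne j).\tag{5}$$
Indeed, given the features, let each $i$ independently take label $z$ with probability $\phi(i)[z]/\sqrt{\Lambda\mathbf K(i,i)}$, and a private label otherwise. Conversely, take $\phi(i)=\sqrt{\Lambda\mathbf K(i,i)}\,\mathbf e_{h(i)}$. The least $\Lambda$ is attained because the possible collision probabilities form a polytope.

Call $(a_k)$ *log-concave* if its support is an initial segment on which the ratios $a_{k+1}/a_k$ are nonincreasing. This covers the last three rows of the table. For $a_k>0$ define
$$R_k=a_k^2/a_{2k}\in[1,\infty].$$
Let $\Lambda_N$ be the supremum of the load factor of (3) over graphs with at most $N$ nodes.

**Theorem 3.5.** *Let $(a_k)$ be log-concave. For all $1\le k<N$ and $\ell\ge0$ with $a_k,a_\ell>0$,*
$$\min\left\{\frac{R_k}{2A^2},\ \frac{a_k}{2^kA}\sqrt{\Big\lfloor\frac{N-1}k\Big\rfloor}\right\}\ \le\ \Lambda_N\ \le\ 32A^4R_\ell+8\sqrt N\sum_{r>\ell}a_r .$$

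The proof is in Secs. 4.3 and 4.4. Appendix A.2 chooses $k$ and $\ell$ to obtain the following.

**Corollary 3.6.** *The last three rows of the table hold. In general, a log-concave sequence has $\sup_N\Lambda_N<\infty$ if and only if $\sup_kR_k<\infty$.*

#### 3.2.5 Final remarks

The lower bounds also apply to estimators $\phi(i)^\top\phi'(j)$ built from two independent copies, as in the original GRFs: apply them to the vectors $\mathbb E\phi(i)$. They limit sparsity too. By Cauchy–Schwarz, nonnegative unbiased features with an exact diagonal and at most $s$ nonzero entries have $s\ge\Lambda(\mathbf K)$.

Theorem 3.2 passes to Gaussian process posteriors. Observing nodes with independent Gaussian noise adds a nonnegative diagonal to $\mathbf K^{-1}$, which remains Stieltjes.

Finally, give each label an independent uniform sign. This produces $\pm1$ variables with correlation matrix $\rho$. So the correlation matrix of every Gaussian vector with Stieltjes precision matrix (the MTP$_2$ Gaussians of Karlin and Rinott, 1983) lies in the cut polytope.

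## 4 Theoretical results

### 4.1 The labels are unbiased

**Lemma 4.1.** *Fix any numbering, and heights with $|\log(t_i/\mathbf G(i,i))|\le\epsilon$. Suppose the nodes choose parents independently, with $i$ choosing $k<i$ with probability $f_{ik}\sqrt{t_k/t_i}$ and otherwise being a root. Then $i$ and $j$ have the same root with probability between $e^{-2\epsilon}\rho(i,j)$ and $e^{2\epsilon}\rho(i,j)$.*

*Proof.* Call this probability $C(i,j)$, and let $j<i$. The roots of the nodes $1,\dots,i-1$ do not depend on the choice made by $i$. If $i$ is a root, it is not the root of $j$. Hence
$$C(i,j)=\sum_{k<i}f_{ik}\sqrt{t_k/t_i}\;C(k,j).$$
The symmetric matrix $M(i,j)=\sqrt{t_it_j}\,C(i,j)$ therefore satisfies
$$M(i,i)=t_i,\qquad M(i,j)=\sum_{k<i}f_{ik}M(k,j)\quad(j<i).$$
This is the recursion of Lemma 3.1, and its coefficients are nonnegative. Induction on $\max(i,j)$ gives $e^{-\epsilon}\mathbf G(i,j)\le M(i,j)\le e^{\epsilon}\mathbf G(i,j)$. Divide by $\sqrt{t_it_j}$. ∎

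In Algorithm 1, sorting ensures $\sqrt{t_k/t_i}\le1$, so the parents have exactly this law. Theorem 3.2 follows.

### 4.2 The exact sampler

We prove Theorem 3.4. The chance of terminating before the first step leaves some slack, so the heights need only be sorted approximately. The acceptance probability can then be realized by coin flips without being computed.

Let $\mathbf\Gamma=(\mathbf I-c\mathbf P)^{-1}$ and $g_i=\mathbf\Gamma(i,i)$. Then $\mathbf G=\mathbf\Gamma\mathbf D^{-1}$, the rows of $\mathbf\Gamma$ sum to $\lambda$, and $D_i\mathbf\Gamma(i,x)=D_x\mathbf\Gamma(x,i)$. The killed walk from $i$ ends at $x$ with probability $\mathbf\Gamma(i,x)/\lambda$. With alias tables built in time $O(|E|)$, it takes expected time $O(\lambda)$.

Set $\delta=\min(\sigma^2,\sigma^{-2})$. Then $\delta\le1$ and $c^2(1+\delta)\le c$.

**Lemma 4.2.** *In total time $O(|E|\lambda^3)$ one can compute numbers $\hat g_i$ such that $g_i=\hat g_i(1+\delta b_i)$ for some $b_i\in[0,1]$. Afterwards, independent bits of mean $b_i$ can be drawn in expected time $O(\lambda)$ each.*

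*Proof.* If $\sigma\le1$, take $\hat g_i=1$. Make one step from $i$, run the killed walk from there, and report whether it ends at $i$. If this has probability $b_i$, then $\mathbf\Gamma=\mathbf I+c\mathbf P\mathbf\Gamma$ gives $g_i=1+c\lambda b_i=1+\delta b_i$.

If $\sigma>1$, put $\eta=\delta/\lambda$. For each source $i$, start with row vectors $z=0$ and $r=\mathbf e_i^\top$. While some $x$ has $r(x)>\eta D_x/D_i$, *push* it: add $r(x)$ to $z(x)$, add $c\,r(x)\mathbf P(x,\cdot)$ to $r$, and set $r(x)=0$. Pushes preserve
$$\mathbf\Gamma(i,\cdot)=z+r\mathbf\Gamma,\qquad z,r\ge0.$$
Hence $z(x)\le\mathbf\Gamma(i,x)$, and $x$ is pushed at most $\mathbf\Gamma(i,x)D_i/(\eta D_x)=\mathbf\Gamma(x,i)/\eta$ times. Over all sources, $x$ is pushed at most $\lambda/\eta$ times. A push costs time proportional to the number of neighbors, so the total is $O(|E|\lambda/\eta)=O(|E|\lambda^3)$.

Store the final $r$ and set $\hat g_i=z(i)$. We have $\hat g_i\ge1$, since $\eta<1$ forces a first push at $i$. If $Y$ is the endpoint of a killed walk from $i$, then
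$$g_i=\hat g_i+\sum_x\mathbf\Gamma(i,x)\frac{r(x)D_i}{D_x}=\hat g_i\left(1+\delta\,\mathbb E\left[\frac{r(Y)D_i}{\eta D_Y\hat g_i}\right]\right).$$
The quantity in square brackets lies in $[0,1]$. Draw $Y$ and output $1$ with that probability. ∎

Order the nodes by $\hat t_i=\hat g_i/D_i$, breaking ties by name. Only pairwise comparisons are used, so no sorting is needed. From $i$, run the killed walk with its first step forced. It first enters $\{1,\dots,i-1\}$ at $k$ with probability $f_{ik}/c$. Accept $k$ as the parent with probability
$$c\sqrt{\frac{\mathbf G(k,k)}{\mathbf G(i,i)}}=\left(c\sqrt{\frac{(1+\delta)\hat t_k}{\hat t_i}}\right)\cdot\sqrt{\frac{1+\delta b_k}{1+\delta}}\cdot\frac1{\sqrt{1+\delta b_i}} .$$
The first factor is known and is at most $\sqrt c$. By Lemma 4.2 and Lemma A.1, bits whose means are the other two factors can be drawn in expected time $O(\lambda)$. Accept if three independent bits with these means all equal $1$.

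The parents now have the law of Lemma 4.1 with $\epsilon=0$, so (1) holds. Each parent costs expected time $O(\lambda)$. Each node has a parent with probability at most $\sqrt c$, so the path from $i$ to its root has at most $1/(1-\sqrt c)\le2\lambda$ nodes in expectation. This gives the bound for a single label. ∎

The diagonal of $(\mathbf I+\sigma^2\tilde{\mathbf L})^{-1}$ is $g_i/\lambda$. To estimate its square root without bias, multiply $\sqrt{(1+\delta)\hat g_i/\lambda}$ by a fresh bit of mean $\sqrt{(1+\delta b_i)/(1+\delta)}$. The estimate is at most $\sqrt2$ times the true value.

### 4.3 Small loads from random star forests

We prove the upper bound in Theorem 3.5, and may assume $R_\ell<\infty$. By log-concavity, $a_{p+q}/(a_pa_q)$ is nonincreasing in $p$ and in $q$ on the support. Therefore
$$a_{p+q}\le a_pa_q,\qquad a_pa_q\le R_\ell\,a_{p+q}\ \ (p,q\le\ell),\qquad a_{p+q}\le\frac{a_pa_q}{R_k}\ \ (p,q\ge k).\tag{6}$$

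A *star forest* is a set of arcs $i\to j$ with $j<i$, such that each node has at most one outgoing arc and no node has both incoming and outgoing arcs. For a random star forest and $j<i$, put
$$\mathrm{Dir}(i,j)=\mathbb P[i\to j],\qquad\mathrm{Sib}(i,j)=\sum_{k<j}\mathbb P[i\to k,\ j\to k].$$
The next lemma turns inequalities into exact collision probabilities.

**Lemma 4.3.** *If $\mathrm{Sib}(i,j)\le M(i,j)\le\mathrm{Dir}(i,j)$ for all $j<i$, then some labelling has $\mathbb P[h(i)=h(j)]=M(i,j)$ for all $j<i$.*

*Proof.* Keep each arc $i\to j$ independently with probability $\theta_{ij}$, and label nodes by their component. The collision probability is
$$\theta_{ij}\mathrm{Dir}(i,j)+\sum_{k<j}\theta_{ik}\theta_{jk}\,\mathbb P[i\to k,\ j\to k].$$
Choose the $\theta_{ij}$ in increasing order of $j$. When $\theta_{ij}$ is chosen, the sum is already fixed and lies in $[0,M(i,j)]$. So some $\theta_{ij}\in[0,1]$ makes the total equal to $M(i,j)$. ∎

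**Splitting a walk at its node of largest degree.** Number the nodes so that $D_1\ge\dots\ge D_N$, and write $v_{ix}=\sqrt{D_i/D_x}$. For the unkilled walk with transition matrix $\mathbf P$, define:

- $H_p(i,x)$, the probability that the walk from $i$ is at $x$ at time $p$ and at nodes $>x$ at all earlier times;
- $L_r(x)$, the probability that the walk from $x$ is at $x$ at time $r$ without having visited a node $<x$. Thus $L_r(x)\le L_0(x)=1$.

Cut a walk from $i$ to $j$ at its first and last visits to its lowest-numbered node, and reverse the last piece. Reversibility and $\mathbf U^k(i,j)=\sqrt{D_i/D_j}\,\mathbf P^k(i,j)$ give
$$\mathbf U^k(i,j)=\sum_x\sum_{p+r+q=k}v_{ix}v_{jx}\,H_p(i,x)L_r(x)H_q(j,x).\tag{7}$$
Reversibility also gives
$$\sum_jv_{jx}^2H_q(j,x)\le\sum_j\mathbf P^q(x,j)=1.\tag{8}$$

**Short walks.** Independently, each node $i$ draws a length $p$ with probability $a_p/A$ and walks $p$ steps. It *registers* at the endpoint $x$ if $p\le\ell$ and $x$ is numbered lower than all earlier nodes of the walk. This happens with probability
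$$\pi(i,x)=A^{-1}\sum_{p\le\ell}a_pH_p(i,x).$$
Put $B(i,j)=\sum_xv_{ix}v_{jx}\pi(i,x)\pi(j,x)$ and $\mathbf K_{\le\ell}=\sum_{k\le\ell}a_k\mathbf U^k$. Then
$$\mathbf K_{\le\ell}(i,j)/A^3\ \le\ B(i,j)\ \le\ R_\ell\,\mathbf K(i,j)/A^2.\tag{9}$$
For the left inequality, insert $a_{p+r+q}\le a_pa_ra_q$ and $L_r\le1$ into (7). For the right one, use the middle inequality of (6) and keep only the terms of (7) with $r=0$.

Each node also becomes a *center* or a *leaf* by an independent fair coin. Let $Z_x$ be the sum of $v_{jx}^2$ over centers $j$ registered at $x$. By (8), $\mathbb EZ_x\le1/2$.

Set $\gamma=1/(4AR_\ell)$. If $Z_x\le2$, each leaf $i$ registered at $x$ independently draws at most one arc. It chooses a center $j<i$ registered at $x$ with probability $\gamma v_{ix}v_{jx}$. Since $v_{ix}\le v_{jx}$, these probabilities sum to at most $\gamma Z_x\le1$. If $Z_x>2$, the leaves registered at $x$ draw no arcs. The result is a star forest.

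Condition on $i$ being a leaf and $j$ a center, both registered at $x$. Then $x\le j$, so $v_{jx}\le1$. By Markov's inequality, the other nodes contribute at most $1$ to $Z_x$ with probability at least $1/2$. Hence
$$\mathrm{Dir}(i,j)\ge\gamma B(i,j)/8 .$$
Given all registrations and coins, two leaves $i,j$ registered at $x$ choose the same center with probability at most $\gamma^2v_{ix}v_{jx}Z_x\mathbb 1[Z_x\le2]$. Hence
$$\mathrm{Sib}(i,j)\le\gamma^2B(i,j)/2.$$
With $\Lambda'=32A^4R_\ell$, (9) now gives
$$\mathrm{Dir}\ge\mathbf K_{\le\ell}/\Lambda',\qquad\mathrm{Sib}\le\mathbf K/\Lambda'.$$

**Long walks.** Let $\mathbf T=\mathbf K-\mathbf K_{\le\ell}$ and $\tau=\sqrt N\sum_{r>\ell}a_r$. The row sums of $\mathbf T$ are at most $\sqrt N\|\mathbf T\|\le\tau$. If $\tau>0$, select each pair $\{i,j\}$ independently with probability $\mathbf T(i,j)/(4\tau)$. Discard every selected pair that meets another selected pair. By a union bound, a selected pair survives with probability at least $1/2$. The survivors form a matching, and hence a star forest with
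$$\mathrm{Dir}\ge\mathbf T/(8\tau),\qquad\mathrm{Sib}=0.$$

**Combining the two.** Let $\Lambda=\Lambda'+8\tau$. Use the first forest with probability $\Lambda'/\Lambda$ and the second otherwise. The mixture has $\mathrm{Sib}\le\mathbf K/\Lambda\le\mathrm{Dir}$. Lemma 4.3 gives a labelling with collision probabilities $\mathbf K(i,j)/\Lambda$. The features $\sqrt\Lambda\,\mathbf e_{h(i)}$ are unbiased off the diagonal, and their squared $\ell_1$ norm is $\Lambda\le\Lambda\mathbf K(i,i)$. ∎

### 4.4 Loads are necessary

We prove the lower bound in Theorem 3.5. Let $n=\lfloor(N-1)/k\rfloor$. If $n=1$ the bound is below $1$, so assume $n\ge2$. Take the unweighted tree formed by $n$ paths of $k$ edges joined at a node $o$. It has the largest degree, and we number it first. Let $y,y'$ be distinct tips.

Put $F_p=v_{yo}H_p(y,o)$ and $F=\sum_pa_pF_p$. Then $F_p=0$ for $p<k$, and $F_k=2^{1-k}/\sqrt n$. Every walk between distinct tips passes through $o$. So (6) and (7) give
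$$\mathbf K(o,y)\ge F\ge\frac{2^{1-k}a_k}{\sqrt n},\qquad\mathbf K(y,y')\le A\sum_{p,q\ge k}a_{p+q}F_pF_q\le\frac{AF^2}{R_k}.$$

Suppose $h$ satisfies (5). Let $X$ count the tips that share the label of $o$, and let $\mu=\mathbb EX=n\rho(o,y)/\Lambda$. Any two of these tips also share a label, so
$$\mu^2-\mu\le\mathbb E[X(X-1)]\le n^2\rho(y,y')/\Lambda.$$
If $\mu\ge2$, the left side is at least $\mu^2/2$. This forces $\mathbf K(y,y')>0$ and
$$\Lambda\ge\frac{\rho(o,y)^2}{2\rho(y,y')}=\frac{\mathbf K(o,y)^2}{2\mathbf K(o,o)\mathbf K(y,y')}\ge\frac{R_k}{2A^2}.$$
If $\mu<2$, then
$$\Lambda>\frac{n\rho(o,y)}2\ge\frac{nF}{2A}\ge\frac{a_k\sqrt n}{2^kA}.\qquad∎$$

## 5 Error comparisons

We report no experiments. The comparisons below are analytical. Write $\hat\rho(i,j)$ for the fraction of $m$ labellings in which $i$ and $j$ collide, and $\widehat{\mathbf K}$ for the Gram matrix of (2).

### 5.1 Entrywise error

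The count $m\hat\rho(i,j)$ is binomial with parameters $m$ and $\rho(i,j)$. Hoeffding's inequality gives
$$\mathbb P\Big[\max_{i,j}|\hat\rho(i,j)-\rho(i,j)|>\epsilon\Big]\le N^2e^{-2m\epsilon^2},$$
whatever the degrees, the weights and $\sigma$.

The original GRFs have no such graph-independent variance. Take the complete bipartite graph with two hubs and $n$ other nodes, and estimate $(\mathbf I-c\mathbf U)^{-2}$ between the hubs using $m$ uniform walks from each. If walks survive a step with probability $s$, a first step deposits load $c\sqrt{n/2}/s$.

Let $Z$ count the pairs of walks, one from each hub, whose first steps reach the same node. Then $\mathbb EZ^2\ge\mathbb EZ=m^2s^2/n$. The estimate is at least $c^2nZ/(2s^2m^2)$, so its second moment is at least $c^4n/(4m^2)$. Its mean is at most $\lambda^2$. Bounded variance thus requires $m=\Omega(\sqrt n)$.

### 5.2 Relative Frobenius norm error

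For $\mathbf K=(\mathbf I+\sigma^2\tilde{\mathbf L})^{-1}$ on any graph,
$$\mathbb E\|\widehat{\mathbf K}-\mathbf K\|_F^2\ \le\ \frac{\mathrm{tr}(\mathbf K-\mathbf K^2)}m\ \le\ \frac{\sigma^2}m\|\mathbf K\|_F^2 .$$
Indeed, with $w_i=\sqrt{\mathbf K(i,i)}$, the entrywise variances sum to $(\mathbf w^\top\mathbf K\mathbf w-\|\mathbf K\|_F^2)/m$. The first inequality follows from $\|\mathbf K\|\le1$. For the second, write $\mathbf K-\mathbf K^2=\sigma^2\tilde{\mathbf L}\mathbf K^2$. The eigenvalues of $\tilde{\mathbf L}$ have mean $1$, and $\mathbf K^2$ is a decreasing function of $\tilde{\mathbf L}$, so Chebyshev's sum inequality applies.

In symmetric form, the spanning-forest estimator of Pilavcı et al. averages orthogonal projections with mean $\mathbf K$. Its mean squared error is therefore exactly the middle term. So at equal $m$, the features (2) are at least as accurate in this norm.

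## 6 Conclusion

The normalized regularized Laplacian kernel is a collision probability on every graph, and random walks sample the labelling exactly. For the smoother standard kernels, nonnegative features must carry loads, and the ratios $a_k^2/a_{2k}$ govern their size.

Two algorithmic questions remain. Our upper bound for the smoother kernels proves existence, and we do not give a fast way to find its thinning probabilities. For $d=1$, we do not know whether exact labellings can be drawn in nearly linear time uniformly in $\sigma$.

## A Appendix

### A.1 Square-root coins

**Lemma A.1.** *Let $\delta\in(0,1]$ be known. From independent bits of unknown mean $b$, one can produce a bit of mean $(1+\delta b)^{-1/2}$, or a bit of mean $\sqrt{(1+\delta b)/(1+\delta)}$, using at most two input bits in expectation.*

*Proof.* For the first, draw a standard Gaussian $\xi$ and then a Poisson number of input bits with mean $\delta\xi^2/2$. Output $1$ if all of them are $0$. This has probability $\mathbb E e^{-\delta b\xi^2/2}=(1+\delta b)^{-1/2}$, and uses $\delta/2$ bits in expectation.

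For the second, put $y=\delta(1-b)/(1+\delta)\le1/2$, so that the target is $\sqrt{1-y}$. One input bit and a known coin yield a bit of mean $y$. In round $n=1,2,\dots$, draw such a bit. If it is $0$, output $1$. If it is $1$, output $0$ with probability $1/(2n)$ and otherwise continue. The probability of output $1$ is
$$(1-y)\sum_{n\ge0}y^n\prod_{l=1}^n\frac{2l-1}{2l}=(1-y)(1-y)^{-1/2}=\sqrt{1-y}.$$
The expected number of rounds is at most $1/(1-y)\le2$. ∎

### A.2 Proof of Corollary 3.6

Constants here depend on the parameters of the kernel.

**Regularized Laplacian, $d>1$.** We have $a_k=\binom{k+d-1}kc^k=\Theta(k^{d-1}c^k)$, so $R_k=\Theta(k^{d-1})$. With $\ell=\lceil\log N/\log(1/c)\rceil$, the tail term in the upper bound is $o(1)$. With $k=\lfloor\log N/(4\log(2/c))\rfloor$, the second term of the minimum is at least $N^{1/4-o(1)}$. Both bounds are then $\Theta(\log^{d-1}N)$.

**Diffusion.** We have $a_k=t^k/k!$ and $R_k=\binom{2k}k=4^{k+o(k)}$. Both $2^{-k}a_k$ and $\sum_{r>k}a_r$ equal $\exp(-(1+o(1))k\log k)$. Fix $\epsilon\in(0,1)$ and take integers
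$$k\sim\frac{(1-\epsilon)\log N}{2\log\log N},\qquad\ell\sim\frac{(1+\epsilon)\log N}{2\log\log N}.$$
The tail term is $o(1)$. The second term of the minimum is $N^{\epsilon/2+o(1)}$, which eventually exceeds $R_k$. So $\Lambda_N$ lies between $4^{k+o(k)}$ and $4^{\ell+o(\ell)}$. Let $\epsilon\to0$.

**$p$-step random walk.** We have $a_k=\binom pk(\alpha-1)^{-k}$. Take $k=p$, where $R_p=\infty$, and $\ell=0$, where $R_0=1$. Both bounds are $\Theta(\sqrt N)$.

**The general criterion.** If $\sup_kR_k<\infty$, let $\ell$ increase through the support of $(a_k)$, so that the tail term tends to zero. Otherwise, fix $k$ and let $N\to\infty$. This gives $\sup_N\Lambda_N\ge R_k/(2A^2)$ for every $k\ge1$ in the support. ∎
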